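# Low-Treewidth Embeddings from Random Paths: Fat-Minor-Free Graphs and a Bicriteria Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that every weighted $n$-node graph without a $\delta$-fat $K_r$-minor has a stochastic embedding into graphs of treedepth $O(r^4\epsilon^{-2}\log^6 n)$ that stretches each distance $d$ to at most $(1+\epsilon)d+3\delta$ in expectation. For unweighted graphs excluding an induced minor, such as string graphs, the additive error is $2$. Embeddings of polylogarithmic treewidth were known for minor-free graphs through the Robertson–Seymour structure theorem, which has no known analogue for fat minors.

For polynomially bounded integer lengths, a variant with additive error $O(\delta\log n)$ and treedepth $\tilde O(r^4/\epsilon^2)$ uses only $\tilde O(r^4/\epsilon^2)$ approximate shortest path computations and aggregations. For fixed $r$ and $\epsilon$, it therefore has near-linear work and polylogarithmic depth. The same algorithm is a bicriteria approximation on every graph with such lengths. If the once-subdivided graph embeds into treewidth $k$ with distortion $1+c\epsilon/\log^4 n$, for a small constant $c$, the algorithm achieves distortion $1+\epsilon$ and treedepth $\tilde O(k/\epsilon)$.

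Our starting point is the path sampling of Dou, Götte, Hillebrandt, Scheideler, and Werthmann, which separates a graph weakly at one distance scale. We divide each edge length by the edge's distance to the nodes sampled so far. This separates the graph at all scales at once.

## 1 Introduction

We study how well the distances of a graph can be represented by a random graph of small treewidth, and how quickly such a graph can be found. Throughout, $G=(V,E,\ell)$ is a connected undirected graph with $n\ge2$ nodes, positive edge lengths, distance function $d$, and diameter $\Phi$. Lengths are *polynomially bounded* if they are integers of size $n^{O(1)}$. Constants may depend on this exponent, and $\tilde O(\cdot)$ hides powers of $\log n$.

**Definition 1 (Stochastic Embedding).** An *embedding* of $G$ with *distortion* $(\alpha,\gamma)$ is a random weighted graph $H$ with $V\subseteq V(H)$ such that, for all $u,v\in V$:

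1. $d_H(u,v)\ge d(u,v)$ always holds.
2. $\mathbf E[d_H(u,v)]\le\alpha\, d(u,v)+\gamma$.

If $\gamma=0$, we speak of distortion $\alpha$. The embedding is *Steiner-free* if $V(H)=V$. Bounds on its treewidth or treedepth apply to every outcome.

The treedepth of $H$ is the least height of a rooted forest on $V(H)$ such that every edge of $H$ joins a node to one of its ancestors. It is an upper bound on the treewidth.

Our main structural result concerns the following metric version of excluded minors.

**Definition 2 (Fat Minor, cf. [GP23]).** Let $\delta\ge0$ and $r\ge2$. A *$\delta$-fat $K_r$-minor* consists of connected node sets $B_a$ for $1\le a\le r$ and $C_{ab}=C_{ba}$ for $a\ne b$. Each $C_{ab}$ intersects $B_a$ and $B_b$. Every other pair of these sets is at distance more than $\delta$.

Some authors require distance at least $\delta$. A graph that excludes a fat minor in their sense also excludes it in ours. There are three basic examples.

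- A weighted $K_r$-minor-free graph has no $0$-fat $K_r$-minor.
- An unweighted graph that excludes an $r$-node induced minor has no $1$-fat $K_r$-minor. Indeed, keeping the sets $B_a$ and a $B_a$–$B_b$ path in any chosen sets $C_{ab}$ produces any desired $r$-node induced minor.
- Unweighted string graphs have no $1$-fat $K_5$-minor, because they exclude the once-subdivided $K_5$ as an induced minor.

### 1.1 Applications of Low-Treewidth Embeddings

Low-diameter decompositions embed every graph into random trees with distortion $O(\log n)$ [Bar96, FRT04]. Where polylogarithmic treewidth permits distortion $1+\epsilon$, dynamic programming on $H$ turns logarithmic approximations into quasi-polynomial approximation schemes [Tal04, CLPP23].

For example, an optimal Steiner tree on $q$ terminals consists of fewer than $2q$ paths between terminals and branching nodes. Under the embedding of Theorem 1(a) below, the optimum in $H$ therefore has expected cost at most $(1+\epsilon)\mathrm{OPT}+6\delta q$. It can be computed in time $2^{\mathrm{poly}(r,1/\epsilon,\log n)}$ and mapped back to $G$ at no extra cost.

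### 1.2 A Model for Distributed and Parallel Algorithms

We use the model of Dou et al. [DGH+24]. An *operation* is one of the following:

- a *minor aggregation*, which computes a sum or minimum within each of several disjoint connected subgraphs;
- a $(1+\eta)$-approximate *set-source shortest path* (SetSSP) computation with $\eta=\Omega(\epsilon/\log^2n)$, polynomially bounded lengths, and possibly a virtual source. It returns a tree and the distances in that tree.

We assume that operations return correct answers. Picking a random node and marking a tree path each take $\tilde O(1)$ operations.

An algorithm with $\tau$ operations can run on many disjoint subgraphs at once. By [RGH+22, GH21] and the further results collected in [DGH+24], it takes $\tilde O(\tau/\epsilon^2)$ depth and $\tilde O(\tau|E|/\epsilon^2)$ work in the PRAM, and $\tilde O(\tau/\epsilon^2)$ rounds in HYBRID. In CONGEST it takes $\tilde O(\tau\epsilon^{-2}(\mathrm{HD}+\sqrt n))$ rounds, where $\mathrm{HD}$ is the hop diameter. In $K_r$-minor-free networks, $\mathrm{HD}+\sqrt n$ improves to $\mathrm{poly}(r)\cdot\mathrm{HD}$.

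By *w.h.p.* we mean with probability $1-n^{-C}$ for any desired constant $C$.

### 1.3 Related Work

Embeddings with distortion $1+\epsilon$ and low treewidth exist for doubling metrics [Tal04] and for graphs of low highway dimension [FFKP18]. Cohen-Addad, Le, Pilipczuk, and Pilipczuk [CLPP23] obtained polylogarithmic treewidth for planar and minor-free graphs of polynomial aspect ratio. After an improvement in [CCC+25], Le [Le26] reached treewidth $O_r(\epsilon^{-1}\log n)$. These are sequential polynomial-time algorithms, and for general excluded minors they use the Robertson–Seymour structure theorem.

Dou et al. [DGH+24] avoid computing that structure. They remove the neighborhoods of a few random paths until no ball of a given radius contains most of the nodes. Their analysis shows that the random paths gradually cover an unknown path separator. Włodarczyk [Wło26] computes actual path separators in near-linear time. For minor-free graphs, both analyses still rest on the structure theorem.

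Georgakopoulos and Papasoglu [GP23] conjectured that excluding a fat minor makes a graph quasi-isometric to one excluding that minor. This holds in spirit for string graphs, which are quasi-isometric to planar graphs [Dav25, CCTZ25]. In general it is false [DHIM24], even if the excluded minor may change [AD25]. Filtser et al. [FLM+26] therefore ask which properties of minor-free graphs survive, up to an additive error $O(\delta)$. Known answers include coarse separators [BLPP26] and bounded Assouad–Nagata dimension [CH26].

The closest result to ours is by Filtser, Karol, Le, and Lehner [FKLL26]. They embed graphs excluding an $r$-node induced minor into treewidth $O(r\sqrt{n\log n})$ with purely additive error $2$.

### 1.4 Our Results & Organization

Our first theorem extends polylogarithmic-treewidth embeddings to all fat-minor-free graphs.

**Theorem 1 (Embeddings for Fat-Minor-Free Graphs).** *Let $r$, $\delta$, and $0<\epsilon\le1$ be given, and let $G$ have no $\delta$-fat $K_r$-minor.*

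*(a) $G$ has a Steiner-free embedding with distortion $(1+\epsilon,3\delta)$ and treedepth $O(r^4\epsilon^{-2}\log^6n)$. It can be sampled in expected polynomial time. If $G$ is unweighted and $\delta=1$, the distortion is $(1+\epsilon,2)$.*

*(b) If the lengths are polynomially bounded, $\tilde O(r^4/\epsilon^2)$ operations suffice to sample a Steiner-free embedding with distortion $(1+\epsilon,O(\delta\log n))$ and treedepth $O(r^4\epsilon^{-2}\log^{10}n)$.*

Thus, allowing an expected factor $1+\epsilon$ lowers the width in [FKLL26] from $\tilde O(\sqrt n)$ to polylogarithmic, with the same additive error.

For $\delta=0$ and fixed $r$ and $\epsilon$, part (b) embeds minor-free graphs with distortion $1+\epsilon$ in near-linear work, polylogarithmic depth, and $\tilde O(\mathrm{HD})$ CONGEST rounds. We know of no earlier algorithm with these bounds, although our width is larger than that of [Le26]. No proof in this paper uses the structure theorem.

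The algorithm never looks for a minor. Our second theorem shows that it succeeds whenever a sufficiently accurate embedding exists, whatever the reason. Let $G^\circ$ be $G$ with every edge subdivided at its midpoint.

**Theorem 2 (Bicriteria Approximation).** *There is a constant $c>0$ such that the following holds for any given $k\ge1$ and $0<\epsilon\le1$.*

*(a) Let $G$ have polynomially bounded lengths. Suppose $G^\circ$ has an embedding with treewidth $k$ and distortion $1+c\epsilon/\log^4n$. Then $\tilde O(k/\epsilon)$ operations suffice to sample a Steiner-free embedding of $G$ with distortion $1+\epsilon$ and treedepth $O(k\epsilon^{-1}\log^6n)$.*

*(b) Suppose an $n$-point metric with polynomially bounded distances has a Steiner-free embedding with treewidth $k$ and distortion $1+c\epsilon^2/\log^5n$. Then one with distortion $1+\epsilon$ and treedepth $O(k\epsilon^{-1}\log^6n)$ can be sampled in polynomial time.*

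Section 2 introduces our separators and the algorithm that samples them. Section 3 turns them into embeddings and derives both theorems. The longer proofs are in the appendices. Whenever a claimed width exceeds $n$, the complete distance graph suffices, so we assume $\epsilon\ge1/n$ and $r,k\le n$.

## 2 Conformal Separators from Approximate Shortest Paths

### 2.1 Why One Scale Is Not Enough

We will partition $G$ recursively and reconnect the parts through a few *portals*. Cutting an edge $e$ at distance $\sigma$ from the portals causes a detour of up to $2\sigma$. We can therefore afford to cut $e$ only with probability much smaller than $\ell(e)/\sigma$.

Removing a ball of random radius about $\sigma$ around a portal cuts nearby edges with probability about $\ell(e)/\sigma$. This is too much, however small the ball is. We instead treat $\ell(e)/\sigma$ as a new edge length and ask for weak separation in the resulting metric. This is a discrete version of the quasi-hyperbolic metric [GP76]. A related normalization by the distance to a hitting set appears in [Le26].

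Fix $\delta\ge0$ and a *piece* $U\subseteq V$ with $N$ nodes. For a nonempty set $Z\subseteq V$, the *clearance* of a node $v$ is $\sigma(v)=d(v,Z)$. An *estimate* is a function $s$ on $U$ with $\sigma\le s\le\frac43\sigma$. For an edge $e$, we write $\sigma(e)$ and $s(e)$ for the smaller value at its two ends.

**Definition 3 (Conformal Separator).** A node $v\in U$ is *free* if $s(v)>2\delta$. Let $G_s$ be the subgraph induced by the free nodes. Each edge $e$ of $G_s$ has length $w(e)$, which is $\ell(e)/s(e)$ rounded up to a power of two. The pair $(Z,s)$ is a *conformal $h$-separator* of $U$ if every ball of radius $h$ in $G_s$ has at most $N/2$ nodes.

Free nodes have clearance more than $3\delta/2$, and the other nodes of $U$ have clearance at most $2\delta$. Every edge of $G_s$ satisfies
$$\frac{\ell(e)}{2\sigma(e)}\le w(e)\le\frac{2\ell(e)}{\sigma(e)}.\tag{1}$$
When $s$ decreases, $G_s$ loses nodes and its edges get longer, so its balls only shrink.

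### 2.2 The Sampling Algorithm

The sampler receives $U$, a possibly empty set $Z_0\subseteq V$, and positive integers $h$ and $T$. It selects portals $\Pi\subseteq U$ and maintains an estimate for $Z=Z_0\cup\Pi$. If $N\le3$, all nodes of $U$ become portals and we are done. Otherwise, let $M=800h+1$.

**(Step 1) Choose initial portals.** Put $T$ independent uniform nodes of $U$ into $\Pi$ and compute an estimate $s$. Then repeat Steps 2–4 for rounds $t=1,\dots,T$.

**(Step 2) Grow a tree.** Pick $z_t\in U$ uniformly. If $z_t$ is free, compute a $2$-approximate shortest path tree from $z_t$ in $G_s$. For each node $v$ at tree distance at most $8h$, let $P_t(v)$ be the tree path from $z_t$ to $v$. In all other cases $P_t(v)$ is undefined.

**(Step 3) Sample a portal.** Pick $u\in U$ and $i\in\{0,\dots,M-1\}$ uniformly and independently. If $P_t(u)$ is defined and has a node whose tree distance lies in $[\frac i{100},\frac{i+1}{100})$, add the first such node to $\Pi$.

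**(Step 4) Update.** Compute an estimate for the new set $Z$, and replace $s$ by the minimum of the old and new estimates.

The sampler selects at most $2T$ portals. Let $\sigma_t$ and $G_t$ be the clearance and the graph $G_s$ at the start of round $t$. Index $T+1$ refers to the output.

Consider a node $x\in V$ with $\sigma_t(x)>3\delta/2$. A path $P$ *passes* $x$ in round $t$ if $d(x,P)\le\delta+\sigma_t(x)/16$.

**Lemma 3 (Progress).** *If $P_t(u)$ passes $x$, then with probability at least $1/M$ over the choice of $i$,*
$$\sigma_{t+1}(x)\le\max\{3\delta/2,\ \sigma_t(x)/2\}.$$

*Proof.* Write $\sigma=\sigma_t$ and let $y$ be a node of the path closest to $x$. Then $\sigma(y)\le\sigma(x)+\delta+\sigma(x)/16\le2\sigma(x)$.

With probability $1/M$, the chosen interval contains the tree distance of $y$. The new portal is then joined to $y$ by a subpath of $w$-length less than $1/100$. Let $\lambda$ be the $\ell$-length of this subpath. Its edges have clearance at most $\sigma(y)+\lambda$, so (1) gives $\lambda\le(\sigma(y)+\lambda)/50$. Hence $\lambda\le\sigma(y)/49\le\sigma(x)/16$.

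The portal is therefore within distance $\delta+\sigma(x)/8$ of $x$. This is at most $3\delta/2$ if $\sigma(x)\le4\delta$, and at most $\sigma(x)/2$ otherwise. ∎

### 2.3 Why Few Samples Suffice

We bound the number of rounds in two different ways.

**Proposition 4 (Separators without Fat Minors).** *Let $G$ have no $\delta$-fat $K_r$-minor. There is $T=O(r^4h^2\log n)$ such that, for every $U$ and $Z_0$, the sampler returns a conformal $h$-separator w.h.p.*

The intuition is as follows. A place that many paths pass soon receives a portal, which makes it more expensive to visit. A short path can visit only few such places. So if the sampler fails, typical paths from different rounds stay far apart, and we can assemble a fat minor from them. This last step follows the idea of drawing a minor from a low-congestion flow [BLR10, KL24, BLPP26]. The proof is in Appendix A.

The second bound compares the sampler with a hidden solution, as in [DGH+24]. The hidden object is a variant of the stochastic balanced cuts of [CLPP23]. We write $d(e,Y)$ for the distance from the nearer end of $e$ to $Y$.

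**Definition 4 (Balanced Cuts).** $G$ has *$(\kappa,\alpha)$-cuts* if, for every $U\subseteq V$ with $|U|\ge4$, there is a random pair $Y\subseteq V$, $F\subseteq E$ such that:

1. $1\le|Y|\le\kappa$.
2. Every component of $G-F$ contains at most $|U|/4$ nodes of $U$.
3. $\mathbf E[\mathbf 1_{e\in F}\cdot d(e,Y)]\le\alpha\,\ell(e)$ for every edge $e$.

**Proposition 5 (Separators from Hidden Cuts).** *Let $\delta=0$. Suppose $G$ has polynomially bounded lengths and $(\kappa,\frac1{2048h})$-cuts. There is $T=O(\kappa h\log n)$ such that, for every $U$ and $Z_0$, the sampler returns a conformal $h$-separator w.h.p.*

**Lemma 6 (Cuts from Embeddings).** *If $G^\circ$ has an embedding with treewidth $k$ and distortion $1+\epsilon'$, then $G$ has $(4(k+1),2\epsilon')$-cuts.*

Both statements are proved in Appendix B.

## 3 Embeddings from Conformal Separators

The embedding algorithm has levels $0,\dots,L-1$, where $L=\lfloor\log_2n\rfloor+1$. The only piece of level $0$ is $V$. Each piece $U$ is processed as follows.

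**(Step 1) Separate.** Run the sampler to obtain portals $\Pi(U)$ and a graph $G_s$.

**(Step 2) Connect.** In $H$, join each portal of $U$ to every other node of $U$. The edge lengths are specified below and are never smaller than the distances in $G$.

**(Step 3) Partition.** Randomly partition $G_s$ into clusters whose nodes have pairwise $G_s$-distance at most $h$. Unless this is the last level, the clusters become pieces of the next level.

**Treedepth.** Arrange $\Pi(U)$ as a path. Below it, attach the other non-free nodes of $U$ as leaves, together with the trees of the child pieces. At the last level, attach all remaining nodes as leaves. Portals are not free, so every node appears once. Every edge of $H$ joins a node to an ancestor. Hence the treedepth is always at most $2TL+1$.

If every call to the sampler succeeds, piece sizes halve at each level. The pieces of level $L-1$ are then single nodes.

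### 3.1 The Global Variant

*Proof of Theorem 1(a).* Use $Z_0=\emptyset$, exact distances in $G$, and the estimate $s=\frac43\sigma$. A node is then non-free exactly if $\sigma\le3\delta/2$. Take $T$ from Proposition 4. Test the sampler's output and repeat until it is a conformal $h$-separator.

In Step 2, use the distances in $G$ as lengths. In Step 3, use a standard low-diameter decomposition [Bar96], which cuts each edge with probability at most $\beta_0w(e)/h$ for some $\beta_0=O(\log n)$. Set $h=\lceil4L\beta_0/\epsilon\rceil$. The treedepth is $O(r^4h^2\log^2n)=O(r^4\epsilon^{-2}\log^6n)$.

Fix a shortest path $Q$ between distinct nodes $u$ and $v$, and let $U$ be the last piece containing all of $Q$. For every $x\in Q$, routing through the portal of $U$ nearest to $x$ gives
$$d_H(u,v)\le\ell(Q)+2\sigma(x).$$
By the choice of $U$, either some node of $Q$ is not free or Step 3 cuts an edge of $Q$. Therefore
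$$d_H(u,v)\le\ell(Q)+3\delta+\sum_{\text{levels}}\ \sum_{e\in Q}\mathbf 1[e\text{ is cut at this level}]\cdot2\sigma(e).$$
By (1), each summand has expectation at most $4\beta_0\ell(e)/h$. The double sum thus has expectation at most $\epsilon\,\ell(Q)$.

If $G$ is unweighted and $\delta=1$, non-free nodes have clearance at most $1$. The term $3\delta$ then becomes $2$. ∎

### 3.2 The Local Variant

The global variant is slow because every piece computes distances in all of $G$. We cannot simply work in $G[U]$, since the hypotheses of our theorems need not pass to subgraphs.

Instead, we set $Z_0=V\setminus U$. A shortest path to $Z$ now stays in $U$ until its last node. We can therefore estimate clearances within $G[U]$, using a virtual source joined to each boundary node by the length of its shortest outgoing edge. The clearances are still true distances in $G$, so Propositions 4 and 5 apply.

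The drawback is that a node near the boundary has small clearance even if it is far from every portal. To control this, we need a partition that rarely splits *balls*.

**Lemma 7 (Padded Partition).** *Given a graph with at most $n$ nodes and polynomially bounded lengths, and $1\le h\le n^{O(1)}$, one can sample with $\tilde O(1)$ operations a partition into connected clusters such that:*

1. *Nodes in the same cluster have distance at most $h$.*
2. *Every ball of radius $y$ is split with probability at most $\beta y/h$, where $\beta=O(\log^2n)$.*

This follows from known techniques [BEL20, REGH22]. Appendix C gives a proof.

The local variant applies Lemma 7 in Step 3, after scaling the lengths of $G_s$ to integers. All pieces are thus connected. In Step 2, it uses $(1+\epsilon/10)$-approximate distances in $G[U]$, with one SetSSP computation per portal. All pieces of a level are processed simultaneously, so it takes $\tilde O(T)$ operations in total.

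**Proposition 8 (Distortion of the Local Variant).** *Let $G$ have polynomially bounded lengths, and let $h=\lceil C\epsilon^{-1}\log^4n\rceil$ for a sufficiently large constant $C$. If each call to the sampler succeeds w.h.p., the local variant has distortion $(1+\epsilon,22\delta L)$.*

The proof is in Appendix D.

*Proof of Theorems 1(b) and 2(a).* Take $h$ from Proposition 8. For Theorem 1(b), Proposition 4 gives $T=O(r^4\epsilon^{-2}\log^9n)$. For Theorem 2(a), set $\delta=0$. If $c$ is small enough, Lemma 6 supplies the cuts required by Proposition 5, which gives $T=O(k\epsilon^{-1}\log^5n)$. In both cases the treedepth is $O(T\log n)$. ∎

### 3.3 Arbitrary Metrics

*Proof of Theorem 2(b).* Let $(V,d_0)$ be the metric, with distances in $[1,\Phi_0]$ and $\Phi_0\ge3$. Set $\eta=\epsilon/(12\ln\Phi_0)$. Form a graph $G$ by making $uv$ an edge of length $d_0(u,v)$ exactly if, for all $x\in V$,
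$$d_0(u,x)+d_0(x,v)\ge d_0(u,v)+\eta\min\{d_0(u,x),d_0(x,v)\}.\tag{2}$$

We claim that $d\le d_0^{\,p}$ for $p=1/(1-\eta)$, by induction on $d_0(u,v)$. This is clear for edges. Otherwise some $x$ violates (2). Let $a\le b$ be its distances to $u$ and $v$. Then $d_0(u,v)>b+(1-\eta)a$, and convexity gives
$$d_0(u,v)^p\ge b^p+p(1-\eta)ab^{p-1}\ge b^p+a^p\ge d(u,v).$$
This proves the claim. Consequently $d_0\le d\le\Phi_0^{2\eta}d_0\le(1+\epsilon/3)d_0$.

Let $H^*$ be the promised embedding, with distortion $1+\epsilon'$. Given $U$, choose a set $Y$ of at most $4(k+1)$ nodes such that each component of $H^*-Y$ has at most $|U|/4$ nodes of $U$. Such a set exists in every graph of treewidth $k$. Let $F$ contain the edges of $G$ whose ends do not lie in a common component of $H^*-Y$.

For $e=uv\in F$, a shortest $u$–$v$ path in $H^*$ meets $Y$. By (2),
$$d_{H^*}(u,v)-\ell(e)\ge\eta\,d_0(e,Y)\ge\tfrac\eta2\,d(e,Y).$$
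Hence $G$ has $(4(k+1),2\epsilon'/\eta)$-cuts, and $2\epsilon'/\eta=O(c\epsilon/\log^4n)$. For small $c$, Propositions 5 and 8 apply with $\epsilon/3$ in place of $\epsilon$. The total distortion is at most $(1+\epsilon/3)^2\le1+\epsilon$. ∎

## A Full Analysis of Proposition 4

Let $T=\lceil Cr^4h^2\log n\rceil$ for a sufficiently large constant $C$. We first establish three properties that hold w.h.p. We then show that a failed run with these properties yields a fat minor.

### A.1 Three Properties of a Run

Call round $t$ *good* if $z_t$ is free and its ball of radius $2h$ in $G_t$ has more than $N/2$ nodes.

**Lemma 9 (Good Rounds).** *W.h.p., the sampler succeeds or at least $T/4$ rounds are good.*

*Proof.* Suppose the state at the start of a round is not a conformal $h$-separator. Then some ball of radius $h$ has more than $N/2$ nodes, and the round is good whenever $z_t$ lies in that ball.

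Thus, given any history, a round is good or starts from a separator with probability at least $1/2$. By a Chernoff bound, this happens in at least $T/4$ rounds w.h.p. Since balls only shrink, no round of a failed run starts from a separator. ∎

Call a path $Q$ *long* if $\sigma_1(x)\le2\ell(Q)$ for all $x\in Q$.

**Lemma 10 (Long Paths).** *W.h.p., in every round $t$, at most $N/(16r^2)$ of the defined paths $P_t(v)$ are not long.*

*Proof.* W.h.p., for every $z\in U$, the initial portals include one of the $\lceil N/(16r^2)\rceil$ nodes of $U$ closest to $z$. Then at most $N/(16r^2)$ nodes $v\in U$ satisfy $d(z_t,v)<\sigma_1(z_t)$. For any other $v$, the path $Q=P_t(v)$ has $\ell(Q)\ge\sigma_1(z_t)$. Each $x\in Q$ then has $\sigma_1(x)\le\sigma_1(z_t)+\ell(Q)\le2\ell(Q)$. ∎

Consider a node $x$ with $\sigma_t(x)>3\delta/2$. Its *scale* in round $t$ is $\lfloor\log_2\sigma_t(x)\rfloor$. Its *load* $q_t(x)$ is the fraction of nodes $v\in U$ for which $P_t(v)$ is defined and passes $x$.

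**Lemma 11 (Load).** *There is $\Lambda=O(h\log n)$, independent of $T$, such that the following holds w.h.p. For all $x$ and $j$, the total load of $x$ over the rounds in which it has scale $j$ is at most $\Lambda$.*

*Proof.* Fix $x$ and $j$, and consider a round in which $x$ has scale $j$. Condition on everything up to Step 2 of that round. By Lemma 3, $x$ leaves scale $j$ permanently with probability at least $q_t(x)/M$.

Let $A_t$ be the load accumulated at scale $j$ through round $t$. Since $(1-a)e^a\le1$, the process
$$\mathbf 1[x\text{ has not left scale }j\text{ by the end of round }t]\cdot e^{A_t/M}$$
is a nonnegative supermartingale starting at $1$. It ever exceeds $n^{C'}$ with probability at most $n^{-C'}$. If it does not, the total load is at most $\Lambda=C'M\ln n+1$, where the $1$ accounts for the last round at scale $j$.

Every clearance is a distance between two nodes, so at most $n^2$ pairs $(x,j)$ can occur. A union bound finishes the proof. ∎

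### A.2 Paths from Different Rounds Are Far Apart

Fix a run that satisfies the conclusions of Lemmas 9–11.

**Lemma 12 (Few Close Paths).** *Let $Q=P_t(v)$ be long. For $t'<t$, let $f_{t'}$ be the fraction of nodes $u\in U$ for which $P_{t'}(u)$ is defined and within distance $\delta$ of $Q$. Then $\sum_{t'<t}f_{t'}\le K$, where $K=O(h^2\log n)$ is independent of $T$.*

*Proof.* For each integer $j$ with $2^j\le2\ell(Q)$, let
$$Q_j=\{x\in Q:\sigma_t(x)<2^{j+1}\}.$$
Choose a maximal set $R_j\subseteq Q_j$ whose nodes are more than $2^j/32$ apart along $Q$, measured by $\ell$. All nodes of $Q$ are free in round $t$, so they have a scale in every earlier round.

Suppose $P_{t'}(u)$ is within distance $\delta$ of $x'\in Q$, and let $j$ be the scale of $x'$ in round $t'$. Since $Q$ is long, $2^j\le2\ell(Q)$. Since clearances only decrease, $x'\in Q_j$. So some $x\in R_j$ is within distance $2^j/32$ of $x'$. Then
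$$2^{j-1}\le\sigma_{t'}(x)<2^{j+2}\qquad\text{and}\qquad d(x,P_{t'}(u))\le\delta+\sigma_{t'}(x)/16.$$
Thus $P_{t'}(u)$ passes $x$ while $x$ has scale $j-1$, $j$, or $j+1$. Lemma 11 gives
$$\sum_{t'<t}f_{t'}\le3\Lambda\sum_j|R_j|.$$

It remains to count the nodes in the sets $R_j$. View $Q$ as an interval of length $\ell(Q)\ge2^{j-1}$. Each $x\in R_j$ is an end of a subinterval of length $2^j/64$, and for fixed $j$ these subintervals are disjoint. An edge $e$ that overlaps such a subinterval has an end inside it, so $\sigma_t(e)<2^{j+2}$. Hence
$$|R_j|\le\frac{64}{2^j}\sum_{e\in Q:\ \sigma_t(e)<2^{j+2}}\ell(e).$$
Summing the geometric series for each edge and using (1) in $G_t$, we obtain
$$\sum_j|R_j|\le512\sum_{e\in Q}\frac{\ell(e)}{\sigma_t(e)}\le1024\,w(Q)\le8192h.$$
So $K=3\cdot8192\,h\Lambda$ suffices. ∎

### A.3 Building the Fat Minor

Suppose the run fails. Let $B$ be a ball of radius $h$ in $G_{T+1}$ with more than $N/2$ nodes, and let $g\ge T/4$ be the number of good rounds.

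In every $G_t$, the nodes of $B$ have pairwise distance at most $2h$. If $t$ is good, the ball of radius $2h$ around $z_t$ meets $B$, because both sets have more than $N/2$ nodes. So all of $B$ is within distance $4h$ of $z_t$, and $P_t(v)$ is defined for every $v\in B$.

We now make fresh random choices. Assign distinct good rounds, uniformly at random, to the indices $a\in\{1,\dots,r\}$ and to the unordered pairs $\{a,b\}$. Denote them by $t_a$ and $t_{ab}=t_{ba}$. For each ordered pair $a\ne b$, independently pick a uniform node $v_{ab}\in B$. Define
$$B_a=\bigcup_{b\ne a}P_{t_a}(v_{ab}),\qquad C_{ab}=P_{t_{ab}}(v_{ab})\cup P_{t_{ab}}(v_{ba}).$$
Each set is connected through the root of its round. Moreover, $C_{ab}$ meets $B_a$ in $v_{ab}$ and $B_b$ in $v_{ba}$.

Call the fewer than $2r^2$ paths in these unions *legs*. Two legs are *unrelated* if they use different rounds and their endpoints $v_{ab}$ have different indices. If Definition 2 requires two of our sets to be far apart, every leg of one is unrelated to every leg of the other. It therefore suffices to make all unrelated legs more than $\delta$ apart.

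By Lemma 10, a given leg fails to be long with probability at most $1/(8r^2)$. So all legs are long with probability at least $3/4$.

Now fix two unrelated legs. Their rounds form a uniform pair of good rounds, and their endpoints are independent and uniform in $B$. We use Lemma 12 together with $|B|>N/2$. The probability that the later leg is long and within distance $\delta$ of the earlier one is at most
$$\frac{g\cdot2K}{\binom g2}=\frac{4K}{g-1}.$$
There are fewer than $2r^4$ pairs of legs. For large $C$, these probabilities sum to less than $1/2$.

Hence some choice gives a $\delta$-fat $K_r$-minor. This contradicts the assumption on $G$ and proves Proposition 4. ∎

## B Full Analysis of Proposition 5 and Lemma 6

*Proof of Proposition 5.* Let $(Y,F)$ be the random cut for $U$, drawn independently of the sampler. Condition on a history after which $G_t$ has a ball $B$ of radius $h$ with more than $N/2$ nodes.

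With probability at least $1/4$, both $z_t$ and $u$ lie in $B$. Condition on this as well. Then $P=P_t(u)$ is defined. Every component of $G-F$ contains at most half of $B$, so $P$ contains an edge of $F$ with probability at least $1/2$.

For any fixed $P$, Markov's inequality and (1) give
$$\Pr\big[\exists e\in P\cap F:\ d(e,Y)>\sigma_t(e)/32\big]\le\frac{32}{2048h}\sum_{e\in P}\frac{\ell(e)}{\sigma_t(e)}\le\frac{64\cdot8h}{2048h}=\frac14.$$
So with probability at least $1/4$, there are $x\in P$ and $y\in Y$ with $d(x,y)\le\sigma_t(x)/32$. In that case $\sigma_t(y)\ge\frac{31}{32}\sigma_t(x)>0$, and $P$ passes $y$. By Lemma 3, the clearance of $y$ then at least halves with probability at least $1/M$.

For a fixed run, let $D_t\in[0,1]$ be the probability over $(Y,F)$ that round $t$ at least halves the positive clearance of some node of $Y$. If the round starts from a separator, set $D_t=1$ instead. We have shown that $D_t$ has expectation at least $1/(16M)$, given any history of the sampler. The Chernoff bound for adapted sequences gives
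$$\sum_{t\le T}D_t\ge\frac T{32M},$$
except with probability $e^{-T/(128M)}$.

Positive clearances lie in $[1,\Phi]$, so each can halve at most $1+\log_2\Phi$ times. A failed run therefore has $\sum_tD_t\le\kappa(1+\log_2\Phi)$. For a sufficiently large $T=O(\kappa h\log n)$, the two bounds are incompatible and the exceptional probability is polynomially small. ∎

*Proof of Lemma 6.* Let $H^*$ be the embedding of $G^\circ$, and let $m_e$ be the midpoint of edge $e$. Given $U$, choose $S\subseteq V(H^*)$ with $|S|\le4(k+1)$ such that each component of $H^*-S$ has at most $|U|/4$ nodes of $U$. Let $F$ contain the edges of $G$ whose ends do not lie in a common component of $H^*-S$. Each component of $G-F$ lies in a component of $H^*-S$ or is a single node, so the cut is balanced.

Nodes of $S$ need not belong to $G$, so we replace them. For $b\in S$, an edge $e\in E$, and an end $u$ of $e$, define the excess
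$$\xi_b(u,e)=d_{H^*}(u,b)+d_{H^*}(b,m_e)-\ell(e)/2\ \ge0.$$
Let $(u_b,e_b)$ minimize $\xi_b$, and put $Y=\{u_b:b\in S\}$. We claim that always
$$d(e,Y)\le2\xi_b(u,e).\tag{3}$$

If $e=e_b$, the left side is zero. Otherwise, the midpoints of $e$ and $e_b$ have distance at least $\mu=(\ell(e)+\ell(e_b))/2$ in $G^\circ$. Therefore
$$d(u,u_b)+\mu\le d_{H^*}(u,u_b)+d_{H^*}(m_e,m_{e_b})\le\xi_b(u,e)+\xi_b(u_b,e_b)+\mu,$$
where the second step routes both pairs through $b$. The minimality of $(u_b,e_b)$ gives (3).

If $e=uv\in F$, then a shortest path in $H^*$ from $u$ to $m_e$, or one from $v$ to $m_e$, meets $S$. By (3),
$$\mathbf 1_{e\in F}\cdot d(e,Y)\le2\big(d_{H^*}(u,m_e)+d_{H^*}(v,m_e)-\ell(e)\big).$$
The right side has expectation at most $2\epsilon'\ell(e)$. ∎

## C Proof of Lemma 7

We use the pseudo-padded decomposition of [DGH+24], which builds on [BEL20], with all nodes as centers. For some $R=\Theta(h/\log n)$ with $R\le h$, it computes in $\tilde O(1)$ operations a partition into parts of diameter at most $h$. Each ball of radius $2R$ lies within one part with probability at least $1/2$.

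Set $J=\lceil\log_2h\rceil+1$, $\eta=1/(J+1)$, and $r_j=\frac R4\big(\frac{1-\eta}2\big)^j$. Repeat the following steps $\Theta(\log n)$ times, independently and always on the whole graph. Step 2 is the coin-flipping form [REGH22] of blurry ball growing [BEL20].

**(Step 1) Find cores.** Compute a pseudo-padded decomposition. Let $S$ contain the nodes whose $2$-approximate distance to the other parts exceeds $2R$.

**(Step 2) Blur.** For $j=0,\dots,J-1$, flip a fair coin. On heads, add to $S$ all nodes whose $(1+\eta/2)$-approximate distance to $S$ is at most $r_j$.

**(Step 3) Assign.** Within each part, the still unassigned nodes of $S$ form a new cluster.

At the end, unassigned nodes become singletons, and clusters are split into connected components. The first property of the lemma is immediate. Taking components splits no further balls, since balls are connected.

Fix a ball $B$ with center $v$ and radius $y$. If $y<1$, it is a single node. If $y>R/2$, the claimed bound exceeds $1$ for a suitable $\beta$. So assume $1\le y\le R/2$.

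**One iteration.** Consider a coin flip $j$ with $8y\le\eta r_j$. All later radii sum to at most $(1-\eta)r_j$.

- If $d(B,S)>(1-\eta)r_j$, tails guarantees that the final set $S$ misses $B$.
- Otherwise, all of $B$ is within distance $(1-3\eta/4)r_j$ of $S$, so heads adds all of $B$.

Let $j^*$ be the first index with $\eta r_{j^*}<8y$. Since $r_J<1$, we have $j^*\le J$. The final set $S$ therefore splits $B$ with probability at most
$$2^{-j^*}=\frac{4r_{j^*}}R(1-\eta)^{-j^*}\le\frac{32e\,y}{\eta R}=O\Big(\frac{y\log^2n}h\Big).$$

**All iterations.** Blurring extends $S$ by at most $R/2$, so every node of $S$ is more than $R/2$ away from the other parts. Consider the first iteration in which $S$ meets $B$. If $B\subseteq S$, then all of $B$ joins one cluster.

So $B$ is split only if $v$ is never assigned, or if $S$ splits $B$ in an iteration that starts with $v$ unassigned. Each iteration puts $v$ into $S$ with probability at least $1/2$. The expected number of iterations that start with $v$ unassigned is thus at most $2$. With enough iterations, $v$ remains unassigned with probability at most $1/h\le y/h$. This proves the second property. ∎

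## D Full Analysis of Proposition 8

Suppose $v$ lies in pieces $U_0\supseteq\dots\supseteq U_i$ of levels $0,\dots,i$. In this appendix, $\sigma_i(v)$ denotes its final clearance in $U_i$. Its distance to an actual portal is
$$p_i(v)=\min_{j\le i}d_{G[U_j]}(v,\Pi(U_j)).$$
We first compare these two quantities and then bound the distortion.

### D.1 Clearance and Portal Distance

If $v$ is free at level $i$, let $\theta$ be its $G_s$-distance to the nearest node of $G_s$ outside its cluster, with $\theta=\infty$ if there is none. Define
$$\rho_i(v)=\min\{\Phi,\ 1+2/\theta\}.$$
If $v$ is not free or lies in no piece of level $i$, set $\rho_i(v)=1$. Let $X_i(v)=\prod_{j<i}\rho_j(v)$. Note that $X_i(v)$ is at least $1$, is nondecreasing in $i$, and is determined before level $i$ begins.

**Lemma 13.** *Every node $v$ satisfies $\mathbf E[X_L(v)]\le1+\epsilon/100$. If $v$ lies in a piece of level $i$, then*
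$$p_i(v)\le X_i(v)\,\big(\sigma_i(v)+2\delta i\big).\tag{4}$$

*Proof.* Condition on everything before the partitions of level $i$. By Lemma 7,
$$\mathbf E[\rho_i(v)-1]\le\int_0^\Phi\Pr[\theta<2/y]\,dy\le\int_0^\Phi\min\Big\{1,\frac{2\beta}{hy}\Big\}dy=O\Big(\frac{\log^3n}h\Big).$$
Multiplying over the $L$ levels proves the first statement for large $C$.

We prove (4) by induction. At level $0$ we have $p_0=\sigma_0$. Suppose $v\in U_{i+1}$ and let $b=d(v,V\setminus U_{i+1})$. We claim that
$$\sigma_i(v)\le\rho_i(v)\,(b+2\delta).\tag{5}$$

This is clear if $\rho_i(v)=\Phi$, since $b\ge1$. It is also clear if $\sigma_i(v)\le b+2\delta$. Otherwise, take a path of length $b$ from $v$ to $V\setminus U_{i+1}$. Each of its nodes has level-$i$ clearance at least $\sigma_i(v)-b>2\delta$, so it belongs to $U_i$ and is free. By (1), $\theta\le2b/(\sigma_i(v)-b)$. This rearranges to $\sigma_i(v)\le(1+2/\theta)b$ and proves (5).

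If $\sigma_{i+1}(v)<b$, the clearance is attained by a path to a portal that stays inside $U_{i+1}$. Then $p_{i+1}(v)\le\sigma_{i+1}(v)$. Otherwise $\sigma_{i+1}(v)=b$, and (5) gives
$$p_{i+1}(v)\le p_i(v)\le X_i(v)\big(\rho_i(v)(b+2\delta)+2\delta i\big)\le X_{i+1}(v)\big(b+2\delta(i+1)\big).$$
In both cases (4) follows. ∎

### D.2 The Distortion

Fix a shortest path $Q$ between distinct nodes $u$ and $v$, and let $\Delta=2\delta L$. Choose a maximal set $Y$ of nodes of $Q$ with pairwise distance more than $\Delta$. Then $\Delta|Y|\le\ell(Q)+\Delta$. For each $x\in Q$, fix a node $\bar x\in Y$ within distance $\Delta$.

Assume first that all calls to the sampler succeed. Let $i$ be the level of the last piece containing $Q$. This piece and all its ancestors contain $Q$, so for every $x\in Q$,
$$d_H(u,v)\le(1+\epsilon/10)\big(\ell(Q)+2p_i(x)\big).\tag{6}$$
Moreover, by (4),
$$p_i(x)\le p_i(\bar x)+\Delta\le X_i(\bar x)\big(\sigma_i(x)+3\Delta\big).$$

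At level $i$, either $Q$ has a non-free node or one of its edges is cut. In the first case, let $x$ be that node, so $\sigma_i(x)\le2\delta\le\Delta$. In the second case, let $x$ be the end of the cut edge with smaller clearance. Either way, $p_i(x)\le A+W$, where
$$A=4\Delta\max_{y\in Y}X_L(y),\qquad W=\sum_{j<L}\ \sum_{e=ab\in Q}\mathbf 1[e\text{ is cut at level }j]\cdot\sigma_j(e)\big(X_j(\bar a)+X_j(\bar b)\big).$$

We bound the expectations of these nonnegative variables without conditioning on success. By Lemma 13,
$$\mathbf E[A]\le4\Delta\Big(1+\sum_{y\in Y}\mathbf E[X_L(y)-1]\Big)\le5\Delta+\frac{\epsilon\,\ell(Q)}{25}.$$
Given everything before the partitions of level $j$, Lemma 7 and (1) show that an edge $e$ of $G_s$ is cut with probability at most $2\beta\ell(e)/(h\sigma_j(e))$. Applying Lemma 13 again,
$$\mathbf E[W]\le\frac{5L\beta\,\ell(Q)}h\le\frac{\epsilon\,\ell(Q)}{100}.$$
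By (6), successful runs therefore contribute at most $(1+\epsilon/2)\ell(Q)+11\Delta$ to $\mathbf E[d_H(u,v)]$.

In every run, $u$ and $v$ are joined through a portal of level $0$, so $d_H(u,v)\le3\Phi$. There are at most $nL$ calls to the sampler, and both $\Phi$ and $1/\epsilon$ are polynomial in $n$. We can thus make the total failure probability at most $\epsilon/(6\Phi)$. Failed runs then contribute at most $\epsilon/2\le\epsilon\,\ell(Q)/2$. Altogether,
$$\mathbf E[d_H(u,v)]\le(1+\epsilon)\,d(u,v)+22\delta L,$$
which proves Proposition 8. ∎
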